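\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{\mathcal{A}} \def\B{\mathcal{B}} \def\E{\mathcal{E}} \def\R{\mathcal{R}}
\def\va{{\bf a}} \def\vb{{\bf b}} \def\ee{{\bf e}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\uu{{\bf u}} \def\vv{{\bf v}}
\def\sS{\mathsf{S}} \def\sT{\mathsf{T}} \def\sU{\mathsf{U}}
\def\sC{\mathsf{C}} \def\sZ{\mathsf{Z}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{\bf Biquadratic Decomposition and the Maximal Biquadratic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

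\begin{abstract}
Qi, Hu and Zhang proved that a real $m\times n\times m\times n$ biquadratic tensor, with $m\le n$, has biquadratic rank at most $m^2(m+1)n/2$. We determine how far this bound can be lowered. A parameter count shows that some tensors need at least $g=m(m+1)n(n+1)/(4(m+n-1))$ terms. We show that no tensor needs more than $g+24n+7m^2$. Thus the maximal biquadratic rank is asymptotic to $g$ as $m\to\infty$, uniformly in $n\ge m$, and it is $n^3/8+\Theta(n^2)$ for $m=n$. Earlier bounds left a factor of two. For $m=3$ we construct tensors of biquadratic rank at least $3n+\frac13\lfloor n/3\rfloor$, so a bound valid for all $m$ must have an error term of order $n$. Finally, for symmetric and bisymmetric tensors of a fixed order at least three, with all dimensions equal to $n$, we show that the maximal symmetric or bisymmetric rank equals the parameter count up to a factor $1+O(1/n)$.
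\end{abstract}

\section{Introduction}

All tensors and decompositions below are real, except in one of the final remarks. The integers $m$ and $n$ satisfy $1\le m\le n$.

A tensor $\A=(a_{i_1j_1i_2j_2})\in\Re^{m\times n\times m\times n}$ is biquadratic if it is symmetric in $i_1,i_2$ and, separately, in $j_1,j_2$. As in \cite{QHZ19}, we write $BQ(m,n)$ for the space of these tensors and $\circ$ for the outer product.

\begin{definition}
The biquadratic rank $BR(\A)$ of $\A\in BQ(m,n)$ is the least $r$ such that
\begin{equation}\label{dec}
\A=\sum_{k=1}^r\lambda_k\,\x_k\circ\y_k\circ\x_k\circ\y_k,\qquad \lambda_k\in\Re,\ \x_k\in\Re^m,\ \y_k\in\Re^n.
\end{equation}
The maximal biquadratic rank $MBR(m,n)$ is the largest value of $BR$ on $BQ(m,n)$.
\end{definition}

The coefficients $\lambda_k$ are not displayed in the definition in \cite{QHZ19}. They do appear in the existence proof there, and both signs are needed over the reals.

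Qi, Hu and Zhang \cite[Theorem 3.1]{QHZ19} proved that
\begin{equation}\label{old}
MBR(m,n)\le m^2(m+1)n/2 .
\end{equation}
A term of (\ref{dec}) has $m+n-1$ parameters. Hence no bound can be smaller than
$$g(m,n):=\frac{\dim BQ(m,n)}{m+n-1}=\frac{m(m+1)n(n+1)}{4(m+n-1)} .$$
By a theorem of Taveira Blomenhofer and Casarotti \cite{BC23}, a generic complex tensor has biquadratic rank $g(m,n)+O(n)$. Blekherman and Teitler \cite{BT15} showed that the maximal rank, real or complex, is at most twice the generic rank. Together these give $MBR(m,n)\le 2g(m,n)+O(n)$, and we know of no earlier bound with a smaller leading constant. For some classes of tensors the factor two cannot be removed. For example, binary forms of degree $d$ have generic rank about $d/2$ and maximal rank $d$.

Our main result is that the parameter count is the true limit, up to lower order terms as $m$ grows:
\begin{equation}\label{main}
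g(m,n)\le MBR(m,n)\le g(m,n)+24n+7m^2 .
\end{equation}
The left inequality is classical. The contribution of this paper is the right one.

The closest earlier work is by Buczy\'nski and Micha\l ek \cite{BM26}. They proved that the maximal rank of $n\times n\times n$ tensors, without symmetry, is $n^2/3+O(n^{3/2})$. Their starting point is that a decomposition of zero with surjective differential bounds the rank of every tensor. We use this idea in an iterated form: a group of terms need not sum to zero, but only to a tensor in a subspace produced by earlier groups. After a first stage with $4mn$ terms, groups of just two terms then waste only a bounded number of parameters each. This gives the relative error $O(1/n)$ in (\ref{main}) when $m=n$. To count the groups we adapt the stationarity argument of \AA dlandsvik \cite{Ad88} and of \cite{BC23}. Our family of groups is not invariant under general changes of basis, so an averaging argument takes the place of the irreducible group action used in \cite{BC23}.

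Section 2 sets up the iteration. Section 3 constructs the first stage and the groups of two terms, and Section 4 bounds the number of groups. In Section 5 we prove (\ref{main}), and give an example showing that its term of order $n$ cannot be dropped. Section 6 treats bisymmetric and symmetric tensors. Section 7 contains closing remarks.

Vectors are bold, tensors are calligraphic, and subspaces are written $\sS,\sT$, etc. The $\ee_i$ are coordinate vectors, and $\|\cdot\|$ is the Frobenius norm. Let $\Sym(m)$ be the space of symmetric $m\times m$ matrices, and put $\x\uu:=\frac12(\x\uu^\top+\uu\x^\top)$ and $\x^2:=\x\x^\top$. For $X\in\Sym(m)$ and $Y\in\Sym(n)$, the tensor $X\otimes Y$ has entries $X_{i_1i_2}Y_{j_1j_2}$. Thus $BQ(m,n)=\Sym(m)\otimes\Sym(n)$ and $\x\circ\y\circ\x\circ\y=\x^2\otimes\y^2$.

\section{Attainable Subspaces of Biquadratic Tensors}

Let $\Omega_r=(\Re\times\Re^m\times\Re^n)^r$, and let $\sigma:\Omega_r\to BQ(m,n)$ send $(\lambda_k,\x_k,\y_k)_{k=1}^r$ to the sum in (\ref{dec}).

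\begin{definition}
A subspace $\sS\subseteq BQ(m,n)$ is $r$-attainable if for all $\rho,\eta>0$ there is a continuous map $f:\sS\to\Omega_r$ such that
$$\|\sigma(f(\A))-\A\|\le\eta\quad\text{for all }\A\in\sS\text{ with }\|\A\|\le\rho .$$
\end{definition}

The zero subspace is $0$-attainable, and a subspace of an $r$-attainable subspace is $r$-attainable. The definition asks only for approximate decompositions. For the whole space, continuity turns them into exact ones.

\begin{lemma}\label{exact}
If $BQ(m,n)$ is $r$-attainable, then $MBR(m,n)\le r$.
\end{lemma}
{\bf Proof} Fix $\A$, and take $f$ for $\rho=\|\A\|+1$ and $\eta=1$. The continuous map $\B\mapsto\A+\B-\sigma(f(\B))$ sends the closed unit ball centered at $\A$ into itself. By Brouwer's theorem it has a fixed point $\B$. Then $\A=\sigma(f(\B))$.
\qed

There are two ways in which we will produce attainable subspaces. The first is passage to a limit.

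\begin{lemma}\label{limit}
Let $\sS_\epsilon$ be $r$-attainable for every $\epsilon>0$. Suppose that $\sS$ is spanned by tensors of the form $\lim_{\epsilon\to0}\A_\epsilon$ with $\A_\epsilon\in\sS_\epsilon$. Then $\sS$ is $r$-attainable.
\end{lemma}
{\bf Proof} Choosing a basis of $\sS$ among these limits, we get linear maps $L_\epsilon:\sS\to\sS_\epsilon$ which converge to the inclusion of $\sS$. Given $\rho$ and $\eta$, fix $\epsilon$ such that $\|L_\epsilon\A-\A\|\le\eta/2$ whenever $\|\A\|\le\rho$. Take $f$ for $\sS_\epsilon$ with radius $\rho+\eta$ and error $\eta/2$, and use $\A\mapsto f(L_\epsilon\A)$.
\qed

The second is the addition of tangent spaces. Put
$$\sT(\x,\y)=\{\x\uu\otimes\y^2+\x^2\otimes\y\vv:\ \uu\in\Re^m,\ \vv\in\Re^n\}.$$

\begin{lemma}\label{grow}
Let $\sS$ be $r$-attainable. Suppose that
$$\R:=\sum_{k=1}^q\lambda_k\,\x_k^2\otimes\y_k^2\in\sS,$$
where every $\lambda_k$ is nonzero. Then $\sS':=\sS+\sum_{k=1}^q\sT(\x_k,\y_k)$ is $(r+q)$-attainable.
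\end{lemma}
{\bf Proof} Every $\A\in\sS'$ can be written as
$$\A=\B+2\sum_{k=1}^q\lambda_k\left(\x_k\uu_k\otimes\y_k^2+\x_k^2\otimes\y_k\vv_k\right),\qquad \B\in\sS,$$
with $\B,\uu_k,\vv_k$ depending linearly on $\A$. As $t\to\infty$,
$$\sum_{k=1}^q t\lambda_k\left(\x_k+\frac{\uu_k}{t}\right)^2\otimes\left(\y_k+\frac{\vv_k}{t}\right)^2=t\R+\A-\B+O(1/t),$$
uniformly for $\|\A\|\le\rho$. Fix $t$ so that the error is at most $\eta/2$. For $\|\A\|\le\rho$, the tensor $\B-t\R$ stays in a bounded subset of $\sS$. So it is approximated within $\eta/2$ by $r$ terms which depend continuously on $\A$. Together with the $q$ terms above, they approximate $\A$ within $\eta$.
\qed

For $\sS=\{0\}$, Lemmas \ref{exact} and \ref{grow} give the criterion of \cite{BM26} in our setting. The relation $\x^2\otimes\y^2-\x^2\otimes\y^2=0$ adds any one tangent space at the cost of two terms, and this recovers the factor two of \cite{BT15}.

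\section{Hankel Matrices and Crosses}

In Sections 3 and 4, coordinates are numbered from $0$. Let
$$\va(s)=(1,s,\cdots,s^{m-1})^\top,\qquad \vb(t)=(1,t,\cdots,t^{n-1})^\top .$$
For $0\le k\le 2m-2$ and $l\ge0$, let $H_{k,l}\in\Sym(m)$ have $(i,j)$ entry $(i-j)^{2l}$ if $i+j=k$, and $0$ otherwise. Here $0^0=1$. Let $\sU_h(m)$ be the span of the $H_{k,l}$ with $l<h$. Then $\sU_0(m)=\{0\}$, and $\sU_1(m)$ is the space of Hankel matrices. It contains all the matrices $\va(s)^2$, and any $2m-1$ of them span it. Define
$$\sS_*=\sU_4(m)\otimes\Sym(n)+\Sym(m)\otimes\sU_1(n).$$

\begin{proposition}\label{start}
The subspace $\sS_*$ is $4mn$-attainable.
\end{proposition}

The proposition follows from two applications of the next lemma.

\begin{lemma}\label{step}
Let $\sS$ be $r$-attainable and contain $\sU_h(m)\otimes\Sym(n)$. Let $\y_1,\cdots,\y_n$ be a basis of $\Re^n$. Then
$$\sS+\sU_{h+2}(m)\otimes\Sym(n)+\sum_{p=1}^n\Sym(m)\otimes\y_p^2$$
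is $(r+2mn)$-attainable.
\end{lemma}
{\bf Proof} For $\theta\in\Re$, let $\va_\theta(s)$ have coordinates $\exp(2\theta i^2)s^i$. Since $2i^2+2j^2=(i+j)^2+(i-j)^2$, we have
$$\va_\theta(s)^2=\sum_{k=0}^{2m-2}\exp(\theta k^2)\,s^k\,G_k(\theta),\qquad G_k(\theta):=\sum_{l\ge0}\frac{\theta^l}{l!}H_{k,l}.$$
This is a polynomial of degree $2m-2$ in $s$. Hence
\begin{equation}\label{diff}
\sum_{s=0}^{2m-1}(-1)^s\binom{2m-1}{s}\,\va_\theta(s)^2\otimes\y_p^2=0 .
\end{equation}
By the Vandermonde determinant, the vectors $\va_\theta(s)$ in (\ref{diff}) span $\Re^m$, and every $G_k(\theta)$ is a linear combination of their squares.

Let $\epsilon>0$. For $p=1,\cdots,n$, apply Lemma \ref{grow} to (\ref{diff}) with $\theta=p\epsilon$. We get an $(r+2mn)$-attainable subspace $\sS_\epsilon$ which contains $\sS$, every $\Sym(m)\otimes\y_p^2$, and every $G_k(p\epsilon)\otimes\y_p\y_q$. In the last tensor, the terms with $l<h$ lie in $\sS$. Removing them and rescaling, we find that
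\begin{equation}\label{taylor}
\left(H_{k,h}+\frac{p\epsilon}{h+1}H_{k,h+1}+O(\epsilon^2)\right)\otimes\y_p\y_q\in\sS_\epsilon .
\end{equation}
This tends to $H_{k,h}\otimes\y_p\y_q$ as $\epsilon\to0$. If $p\ne q$, subtract from (\ref{taylor}) the same expression with $p$ and $q$ exchanged, and divide by $(p-q)\epsilon/(h+1)$. The result tends to $H_{k,h+1}\otimes\y_p\y_q$. If $p=q$, this tensor is already in $\sS_\epsilon$. Since the $\y_p\y_q$ span $\Sym(n)$, Lemma \ref{limit} completes the proof.
\qed

{\bf Proof of Proposition \ref{start}.} Apply Lemma \ref{step} with $\sS=\{0\}$, $h=0$ and $\y_p=\vb(p)$. Apply it to the result with $h=2$ and $\y_p=\vb(n+p)$. It remains to note that $\vb(1)^2,\cdots,\vb(2n)^2$ span $\sU_1(n)$.
\qed

We now describe the groups of two terms.

\begin{definition}
For a point $z=(s,s',t,t')\in\Re^4$, put $\E(z)=\va(s)\va(s')\otimes\vb(t)\vb(t')$. The cross at $z$ is the union of the four lines through $z$ parallel to the coordinate axes. The cross space $\sC(z)$ is the span of the tensors $\E(w)$ with $w$ on this cross.
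\end{definition}

Write $\va,\va',\vb,\vb'$ for $\va(s),\va(s'),\vb(t),\vb(t')$. Then $\sC(z)$ is spanned by the tensors
\begin{equation}\label{cross}
\va\uu\otimes\vb\vb',\quad \va'\uu\otimes\vb\vb',\quad \va\va'\otimes\vb\vv,\quad \va\va'\otimes\vb'\vv\qquad(\uu\in\Re^m,\ \vv\in\Re^n).
\end{equation}

\begin{proposition}\label{pair}
If $\sS\supseteq\sS_*$ is $r$-attainable, then $\sS+\sC(z)$ is $(r+2)$-attainable for every $z\in\Re^4$.
\end{proposition}
{\bf Proof} Let $\x_\pm=\va\pm\va'$ and $\y_\pm=\vb\pm\vb'$. Modulo Hankel matrices, $\x_\pm^2\equiv\pm2\va\va'$ and $\y_\pm^2\equiv\pm2\vb\vb'$. Therefore
$$\x_+^2\otimes\y_+^2-\x_-^2\otimes\y_-^2\in\sS_*\subseteq\sS .$$
By Lemma \ref{grow}, $\sS+\sT(\x_+,\y_+)+\sT(\x_-,\y_-)$ is $(r+2)$-attainable. By the same congruences, this subspace contains all $\x_\pm\uu\otimes\vb\vb'$ and all $\va\va'\otimes\y_\pm\vv$. Sums and differences of these give (\ref{cross}).
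\qed

To describe what is left outside $\sS_*$, we pass to polynomials. Let $P(m,n)$ be the space of polynomials in $(s,s',t,t')$ which are symmetric in $s,s'$ and in $t,t'$, have degree less than $m$ in each of $s,s'$, and have degree less than $n$ in each of $t,t'$. For $\B\in BQ(m,n)$, the coefficients of
$$\phi_\B(z):=\langle\B,\E(z)\rangle$$
are the entries of $\B$. So $\B\mapsto\phi_\B$ is an isomorphism onto $P(m,n)$. Moreover, $\B\perp\sC(z)$ if and only if $\phi_\B$ vanishes on the cross at $z$.

\begin{lemma}\label{divide}
If $\B\perp\sS_*$, then $(s-s')^8(t-t')^2$ divides $\phi_\B$.
\end{lemma}
{\bf Proof} Assume that $\B\ne0$. The $(i,j)$ entry of $\va(we^\theta)\va(we^{-\theta})$ is $w^{i+j}\cosh((i-j)\theta)$. Hence
$$\va(we^\theta)\va(we^{-\theta})=\sum_{k,l}w^k\frac{\theta^{2l}}{(2l)!}H_{k,l},$$
and so $\phi_\B(we^\theta,we^{-\theta},t,t')=O(\theta^8)$ as $\theta\to0$. Write $\phi_\B=(s-s')^\nu\psi$ with $\nu$ maximal, and choose $w\ne0$, $t$ and $t'$ with $\psi(w,w,t,t')\ne0$. The order in $\theta$ is then exactly $\nu$, so $\nu\ge8$. The same argument with $\sU_1(n)$ gives the factor $(t-t')^2$. The two factors are coprime.
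\qed

\section{Sums of Cross Spaces}

In this section, let
$$N=\dim BQ(m,n),\qquad \tau=2m+2n-3 .$$
The four subspaces in (\ref{cross}) all contain $\E(z)\neq0$. Thus $\dim\sC(z)\le\tau$. Fix points $z_1,z_2,\cdots$ in $\Re^4$ whose coordinates, taken together, are algebraically independent over $\mathbb{Q}$.

\begin{theorem}\label{span}
If $k=\lfloor N/\tau\rfloor+\tau$, then $\sC(z_1)+\cdots+\sC(z_k)=BQ(m,n)$. Equivalently, no nonzero polynomial in $P(m,n)$ vanishes on the crosses at $z_1,\cdots,z_k$.
\end{theorem}

We need one lemma, which is proved by averaging.

\begin{lemma}\label{average}
Let $\sZ$ be a subspace of $BQ(m,n)$, and let $\delta\ge0$ be an integer. Suppose that
\begin{equation}\label{small}
\dim(\sC(z)+\sZ)-\dim\sZ\le\delta
\end{equation}
for infinitely many of the points $z=z_i$. Then $\codim\sZ\le\delta N/\tau$.
\end{lemma}
{\bf Proof} By (\ref{cross}), $\sC(z)$ is the column space of a matrix with entries in $\mathbb{Q}[z]$. So (\ref{small}) says that certain minors, which are real polynomials in $z$, vanish. A nonzero real polynomial cannot vanish at infinitely many $z_i$. Indeed, the determinant formed by evaluating $q$ distinct monomials at $q$ variable points is a nonzero polynomial with integer coefficients, so it is nonzero at any $q$ of the $z_i$. Hence (\ref{small}) holds for every $z\in\Re^4$.

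Call an integer point $(s,s',t,t')$ a node if $0\le s<s'\le m$ and $0\le t<t'\le n$. There are $N$ nodes. For a node $(s_0,s_0',t_0,t_0')$, the polynomial
$$\prod_{\substack{0\le i\le m\\ i\ne s_0,s_0'}}(s-i)(s'-i)\prod_{\substack{0\le j\le n\\ j\ne t_0,t_0'}}(t-j)(t'-j)$$
lies in $P(m,n)$, and it is nonzero at this node and at no other. So the tensors $\E(w)$, as $w$ runs over the nodes, form a basis of $BQ(m,n)$.

Regard a node as a pair of two-element sets. Call two nodes neighbors if they are equal, or if one is obtained from the other by replacing one element of one set. Every node has exactly $1+2(m-1)+2(n-1)=\tau$ neighbors. If $w$ is a neighbor of $z$, then $\E(w)\in\sC(z)$.

Choose a set $\Gamma$ of $\codim\sZ$ nodes whose tensors $\E(w)$ are linearly independent modulo $\sZ$. By (\ref{small}), every node has at most $\delta$ neighbors in $\Gamma$. Counting these pairs of neighbors in two ways gives $\tau|\Gamma|\le\delta N$.
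\qed

{\bf Proof of Theorem \ref{span}.} Write $[k]=\{1,\cdots,k\}$, $\sC_i=\sC(z_i)$ and $\sC_I=\sum_{i\in I}\sC_i$. By algebraic independence, $\dim\sC_I$ depends only on $|I|$. Denote it by $d_{|I|}$, and put $\delta_k=d_{k+1}-d_k$. For $|I|=k$ and $i\notin I$,
\begin{equation}\label{cap}
\dim(\sC_i\cap\sC_I)=d_1-\delta_k .
\end{equation}
Thus $\tau\ge\delta_0\ge\delta_1\ge\cdots\ge0$. We claim that
\begin{equation}\label{claim}
\delta_k=\delta_{k+1}>0\quad\text{implies}\quad k+1\le N/\tau .
\end{equation}

Suppose that $\delta_k=\delta_{k+1}=\delta>0$. By (\ref{cap}), we have $\sC_i\cap\sC_I=\sC_i\cap\sC_{I\cup\{j\}}$ whenever $|I|=k$ and $i,j$ are distinct indices outside $I$. So $\sC_i\cap\sC_I$ is unchanged when one element of $I$ is exchanged for another index different from $i$. It is therefore the same subspace $\sZ_i$ for all $k$-element sets $I$ not containing $i$. Put
$$\sZ=\sum_{i>k+1}\sZ_i .$$
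Since $\sZ_i$ has codimension $\delta$ in $\sC_i$, Lemma \ref{average} gives $\codim\sZ\le\delta N/\tau$.

On the other hand, for $j\in[k+1]$ we have $\sZ+\sC_{[j-1]}\subseteq\sC_{[k+1]\setminus\{j\}}$. Adding $\sC_j$ to the larger subspace raises its dimension by $\delta$. So adding $\sC_j$ to the smaller one raises its dimension by at least $\delta$. Summing over $j$, we get $\codim\sZ\ge(k+1)\delta$. This proves (\ref{claim}).

By (\ref{claim}), from $k=\lfloor N/\tau\rfloor$ on, the integers $\delta_k$ decrease strictly until they reach zero. So $\delta_k=0$ for $k=\lfloor N/\tau\rfloor+\tau$. For this $k$ we have $\sC_i\subseteq\sC_{[k]}$ for all $i$. Lemma \ref{average} with $\delta=0$ now gives $\sC_{[k]}=BQ(m,n)$.
\qed

\section{Lower and Upper Bounds of the Maximal Biquadratic Rank}

We can now prove the main result.

\begin{theorem}\label{tmain}
For all $1\le m\le n$,
$$g(m,n)\le MBR(m,n)\le g(m,n)+24n+7m^2 .$$
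If $m\ge9$, then more precisely
\begin{equation}\label{precise}
MBR(m,n)\le 4mn+\frac{(m-8)(m-7)(n-2)(n-1)}{2(2m+2n-23)}+4m+4n-46 .
\end{equation}
\end{theorem}
{\bf Proof} In (\ref{dec}) we may take unit vectors $\x_k$ and $\y_k$. So the tensors with $BR(\A)\le r$ form a smooth image of a manifold of dimension $r(m+n-1)$. If $r<g(m,n)$, this image has measure zero. This gives the lower bound.

Let $m\le8$. No nonzero element of $P(m,n)$ is divisible by $(s-s')^8$, so $\sS_*=BQ(m,n)$ by Lemma \ref{divide}. Proposition \ref{start} and Lemma \ref{exact} give $MBR(m,n)\le4mn$. Since $g(m,n)\ge m(m+1)(n-m)/4$,
$$4mn-g(m,n)\le\frac{m(15-m)}{4}\,n+\frac{m^2(m+1)}{4}\le14n+3m^2 .$$

Now let $m\ge9$, and put
$$N'=\dim BQ(m-8,n-2),\qquad \tau'=2m+2n-23,\qquad k=\lfloor N'/\tau'\rfloor+\tau' .$$
By Propositions \ref{start} and \ref{pair}, the subspace $\sS=\sS_*+\sC(z_1)+\cdots+\sC(z_k)$ is $(4mn+2k)$-attainable. Suppose that $\B\perp\sS$. By Lemma \ref{divide},
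$$\phi_\B=(s-s')^8(t-t')^2\psi,\qquad \psi\in P(m-8,n-2).$$
The polynomial $\phi_\B$ vanishes on the crosses at $z_1,\cdots,z_k$. The coordinates of each $z_i$ are distinct, so $(s-s')^8(t-t')^2$ does not vanish identically on any line of these crosses. Hence $\psi$ vanishes on all of them. Theorem \ref{span}, applied to the dimensions $m-8$ and $n-2$, gives $\psi=0$. Thus $\sS=BQ(m,n)$, and Lemma \ref{exact} gives (\ref{precise}).

It remains to compare (\ref{precise}) with $g(m,n)$. The fraction in (\ref{precise}) is $2N'/\tau'$. Put $D=m+n-11$, so that $\tau'=2D-1$. Since $n-2\le D$ and $n-1\le\tau'$, and $g$ increases in its second argument,
$$\frac{2N'}{\tau'}=g(m-8,n-2)+\frac{N'}{D\tau'}\le g(m-8,n)+\frac{m^2}{4}.$$
From the identity $\frac{x(x+1)}{x+n-1}=x-n+2+\frac{(n-1)(n-2)}{x+n-1}$ we get
$$g(m,n)-g(m-8,n)=2n(n+1)\left(1-\frac{(n-1)(n-2)}{(m+n-1)(m+n-9)}\right).$$
Here $(m+n-1)(m+n-9)\ge(m+n-6)^2$, because $m+n\ge18$. Let $w=(m-5)/(n-1)$. Using $(1+w)^{-2}\le1-2w+3w^2$, we obtain
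$$g(m,n)-g(m-8,n)\ge2(n-1)^2\left(1-(1+w)^{-2}\right)\ge4(m-5)(n-1)-6(m-5)^2 .$$
So the right side of (\ref{precise}) is at most
$$g(m,n)+24n+\frac{25}{4}m^2-52m+84\le g(m,n)+24n+7m^2 .$$
\qed

Since $g(m,n)\ge m^2n/8$ and $g(n,n)\ge n^3/8+n^2/4$, we have the following corollary.

\begin{corollary}
For $m\le n$,
$$1\le\frac{MBR(m,n)}{g(m,n)}\le1+\frac{192}{m^2}+\frac{56}{n}.$$
Moreover, $MBR(n,n)=n^3/8+\Theta(n^2)$.
\end{corollary}

Thus, as $m\to\infty$, the bound (\ref{old}) can be divided by $(2+o(1))m(m+n)/n$, and by no more.

Let $M(\A)$ be the $mn\times mn$ matrix flattening of $\A$, with rows $(i_1,j_1)$ and columns $(i_2,j_2)$. Its rank gives a second lower bound $MBR(m,n)\ge mn$. The next example shows that the term of order $n$ in Theorem \ref{tmain} cannot be dropped, even if $g(m,n)$ is replaced by $\max\{g(m,n),mn\}$. It uses the nonnegative form of Choi and Lam \cite{CL77}, tested on matrices of the type used by St\o rmer \cite{St82}. We count positive and negative terms separately by inertia, as is done for instance in \cite{BGP16}.

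\begin{proposition}\label{three}
For $n\ge3$, we have $MBR(3,n)\ge3n+\frac13\lfloor n/3\rfloor$, while $g(3,n)<3n$.
\end{proposition}
{\bf Proof} We have $g(3,n)=3n(n+1)/(n+2)$. With indices modulo $3$, define a linear map on $\Sym(3)$ by
$$F(X)=\diag(2X_{ii}+X_{i+1,i+1})_{i=1}^3-X .$$
Every $F(\x^2)$ is positive semi-definite. By continuity, it suffices to check this when all $x_i\ne0$. By the Cauchy--Schwarz inequality, it then suffices that $\sum_i1/(2+r_i)\le1$, where $r_i=x_{i+1}^2/x_i^2$. This is equivalent to $r_1r_2r_3+r_1r_2+r_2r_3+r_3r_1\ge4$, which holds by the arithmetic--geometric mean inequality because $r_1r_2r_3=1$.

Let $M_F$ be the linear map which sends $X\otimes Y$ to the Kronecker product of $F(X)$ and $Y$. Consider
$$\A_0=\sum_{i=1}^3\left(4\,\ee_i^2\otimes\ee_i^2+\ee_{i+1}^2\otimes\ee_i^2+10\,\ee_i^2\otimes\ee_{i+1}^2+12\,\ee_i\ee_{i+1}\otimes\ee_i\ee_{i+1}\right).$$
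Up to a permutation, $M(\A_0)$ is block diagonal. One block is $3\times3$, with diagonal entries $4$ and all other entries $3$. The other three blocks equal $\left(\begin{smallmatrix}10&3\\3&1\end{smallmatrix}\right)$. So $M(\A_0)$ is positive definite. Let $\vv\in\Re^9$ be the vectorized identity matrix. Then $\vv^\top M_F(X\otimes Y)\vv=\langle F(X),Y\rangle$, and hence
$$\vv^\top M_F(\A_0)\vv=3(4+1+0-6)<0 .$$

Split the coordinates of $\Re^n$ into $k=\lfloor n/3\rfloor$ triples and a remainder. Let $\A\in BQ(3,n)$ be the sum of one copy of $\A_0$ for each triple, and of $I_3\otimes\ee_j^2$ for each remaining $j$. Then $M(\A)$ has $3n$ positive eigenvalues, and $M_F(\A)$ has at least $k$ negative eigenvalues. Now take any decomposition (\ref{dec}) of $\A$. Each $M(\x^2\otimes\y^2)$ is positive semi-definite of rank at most $1$, so at least $3n$ coefficients are positive. Each $M_F(\x^2\otimes\y^2)$ is positive semi-definite of rank at most $3$, so at least $k/3$ coefficients are negative.
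\qed

\section{Bisymmetric and Symmetric Tensors}

Bisymmetric tensors were proposed in \cite{QHZ19} as the higher order analogue of biquadratic tensors. We treat them together with symmetric tensors, in the case of equal dimensions.

Let $\Sym^d(n)$ be the space of symmetric tensors of order $d$ and dimension $n$, and write symmetrized outer products as ordinary products. In the space $\Sym^d(n)^{\otimes p}$, we measure rank by real linear combinations of the tensors $\x_1^d\otimes\cdots\otimes\x_p^d$. The case $d=2$ gives bisymmetric tensors. The case $p=1$ gives symmetric tensors with their symmetric (Waring) rank.

\begin{theorem}\label{general}
Fix $d\ge2$ and $p\ge1$ with $pd\ge3$. As $n\to\infty$, the maximal rank in $\Sym^d(n)^{\otimes p}$ is
$$\frac{1}{p(n-1)+1}\binom{n+d-1}{d}^p+O(n^{pd-2}).$$
\end{theorem}
{\bf Proof} Let $N=\binom{n+d-1}{d}^p$. The lower bound is again the parameter count. The tangent space at $\x_1^d\otimes\cdots\otimes\x_p^d$ is spanned by the tensors obtained by replacing one $\x_k^d$ with $\x_k^{d-1}\uu$. With this definition, the three lemmas of Section 2 hold with the same proofs.

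Let $\sS_*$ now be the span of the products of $pd$ vectors, $d$ in each factor, in which some factor contains a vector $\vb(t)$ twice. We may restrict $t$ to $2n-1$ values, and $pd-3$ of the other vectors to coordinate vectors. So $\sS_*$ is a sum of $O(n^{pd-2})$ subspaces, in each of which all vectors but one are fixed. By polarization, each such subspace lies in a sum of at most $2^{pd-1}$ tangent spaces. A tangent space costs two terms. Hence $\sS_*$ is $O(n^{pd-2})$-attainable.

For $z=(t_{ki})\in\Re^{p\times d}$, put $\E(z)=\bigotimes_k\prod_i\vb(t_{ki})$. Let $\sC(z)$ be the span of $\E$ on the $pd$ axis-parallel lines through $z$. Put $\gamma_{li}=1/2$ if $l=i$ and $\gamma_{li}=1$ otherwise, and let
$$\x_{kl}=\sum_{i=1}^d\gamma_{li}\vb(t_{ki}),\qquad l=1,\cdots,d .$$
Modulo $\sS_*$, each of the $d$ tensors $\bigotimes_k\x_{kl}^d$ equals $(d!/2)^p\E(z)$. So their combination with coefficients $1,\cdots,1,1-d$ lies in $\sS_*$. Modulo products with a repeated $\vb(t)$,
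$$\x_{kl}^{d-1}\uu\equiv\frac{(d-1)!}{2}\sum_{i=1}^d\gamma_{li}^{-1}\,\uu\prod_{j\ne i}\vb(t_{kj}).$$
The matrix $(\gamma_{li}^{-1})$ is the identity plus the all-ones matrix, so it is invertible. Hence $\sS_*$ and the $d$ tangent spaces together contain $\sC(z)$. By Lemma \ref{grow}, adding $\sC(z)$ to an attainable subspace containing $\sS_*$ costs $d$ terms.

Finally, we repeat Section 4 with $\tau=1+pd(n-1)\ge\dim\sC(z)$. The nodes are the $N$ tuples $(I_1,\cdots,I_p)$ of $d$-element subsets of $[n+d-1]$, and each has $\tau$ neighbors. The polynomials $\prod_{k,i}\prod_{j\in[n+d-1]\setminus I_k}(t_{ki}-j)$ show that the tensors $\E(w)$ at the nodes form a basis. The proofs of Lemma \ref{average} and Theorem \ref{span} are otherwise unchanged. So $\lfloor N/\tau\rfloor+\tau$ cross spaces span the whole space. By Lemma \ref{exact}, every tensor has rank at most
$$\frac{dN}{\tau}+d\tau+O(n^{pd-2})=\frac{N}{p(n-1)+1}+O(n^{pd-2}).$$
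\qed

\section{Final Remarks}

Theorems \ref{tmain} and \ref{general} also hold for complex tensors with complex decompositions. The lower bounds become counts of complex dimensions. The spanning statements remain true after complexification, and Lemma \ref{exact} uses Brouwer's theorem in the underlying real space. Proposition \ref{three} depends on signs, and we claim it only over the reals.

The construction in \cite{QHZ19} computes a decomposition from singular value and eigenvalue decompositions. Ours uses limits and a fixed point theorem, and we do not claim an efficient algorithm.

The exact value of $MBR(m,n)$ remains open. We do not know whether the term $7m^2$ in Theorem \ref{tmain} can be removed, or whether the term of order $n$ is needed when $m$ is large.

\end{document}
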